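# Cellular Clustering with a Bounded Number of Cells

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of personal records can be anonymized by grouping the records into cells of at least $r$ members and releasing one summary per cell. Aggarwal et al. measured the quality of such a release by its *cellular cost*, in which every record pays the radius of its cell. We ask whether this cost can still be approximated when the release may contain at most $k$ cells. We show that it can, in every metric space, even if an $\epsilon$ fraction of the records may be withheld. Our deterministic polynomial-time algorithm violates none of the bounds $k$, $r$ and $\epsilon$. Its approximation ratio is 26, or 8.66 when $r=1$. The method extends to any nondecreasing penalty on the radius, at the price of a constant stretch of the radii. When centers may be points other than the records, a ratio below $1+1/e$ is NP-hard to achieve.

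**Keywords:** Anonymity, Cellular Clustering, Outliers, Approximation Algorithms

## 1. INTRODUCTION

An anonymized table must hide each individual and still describe the population. Aggarwal et al. [2] proposed to view the records as points in a metric space, divide them into cells of at least $r$ records, and release the center, size and radius of each cell. The radius bounds the error in every record of the cell. They studied two objectives, the largest of these bounds and their sum over all records. The latter is the cellular cost $\sum_C |C|\,\mathrm{rad}(C)$.

A publisher may also have to limit the number of cells, since each is a row of the release. For the largest radius, [2] handles such a limit $k$ together with the size bound $r$ and an $\epsilon$ fraction of outliers. For the cellular cost it does not raise the question, and we know of no later work that does. Is there a constant-factor approximation for the cellular cost with at most $k$ cells?

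| Age | Records | Cell in (a) | Cell in (b) |
|---|---|---|---|
| 30 | 100 | 1 | 1 |
| 32 | 2 | 1 | 2 |
| 70 | 2 | 2 | 3 |
| 74 | 2 | 3 | 3 |

**Figure 1: Two partitions with $k=3$ and $r=2$. Their cellular costs are 102 and 8.**

Figure 1 shows why the familiar objectives are no substitute. Partition (a) is optimal for $k$-Center, for $k$-Median and for the sum of radii. Its cellular cost is large because two records enlarge the radius paid by a hundred others. Thus we cannot cheaply dispose of a surplus cell by sending its records to a nearby one. The figure also shows that one extra cell can change the optimum by an unbounded factor, since four cells cost nothing.

We answer the question with a 26-approximation that obeys all three constraints exactly. For $r=1$ the ratio is 8.66. The same ratios hold with diameters in place of radii. More generally, for any nonnegative nondecreasing penalty $\varphi$, we find a feasible clustering whose total penalty, after the radii are divided by an absolute constant, is at most four times the optimum. The running time is polynomial, but its exponent is very large.

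The algorithm produces a short list of hierarchies of records and solves the problem exactly on each. The main step is to show that a fractional solution on a hierarchy can be rounded with a number of extra cells that *does not depend on the depth*, with no extra outliers, and at almost no extra cost. A linear program then either leaves room for these extra cells, or reveals a record in all but a constant number of the optimal cells.

**Comparison with prior clustering work.** Without the bound $k$ and without outliers, [2] gives a 36-approximation for the cellular cost. It also announces an unspecified constant with outliers. Our ratio applies to both cases by taking $k=n$. Abu-Khzam et al. [1] study size-weighted radii and diameters, again with no bound on the number of cells. The generic route through random tree embeddings [8] loses a logarithmic factor. Constant factors are known for $k$-Median with outliers [14], and for the unweighted sum of radii with lower bounds and outliers [3]. The sum of radii with outliers now has an approximation scheme [15]. Herold et al. [13] generalize these two objectives by taking a norm of the distances within each cluster. In all these objectives a record placed at its center is free, whereas here it pays the full radius.

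We use several earlier ideas. Building a tree from a fractional solution is due to Chakrabarty, Goyal and Krishnaswamy [5]. Our greedy rule is a multi-scale form of the rule of Harris et al. [12], and it preserves coverage at every scale. The dichotomy between having spare centers and knowing most of the optimal ones is due to Anegg et al. [4], who developed it for a single radius, following [6]. Guessing the largest clusters appears in [7]. Setup costs and the regrouping of undersized cells come from [2]. What we add is the depth-independent rounding, and a construction that applies the dichotomy to all scales at once while losing almost nothing in the ratio.

Section 2 defines the problem, proves the lower bound and reduces the problem to a covering problem. Section 3 treats hierarchies. Section 4 gives the algorithm, and Section 5 concludes.

## 2. $(k,r,\epsilon)$-CELLULAR CLUSTERING

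Let $P$ be a set of $n$ records in a metric space, with rational distances $d$. Records may coincide, though we assume that not all of them do. Write $B(v,t)$ for the set of records within distance $t$ of $v$. A *cell* is a set $C\subseteq P$ together with a center, and $\mathrm{rad}(C)$ is the largest distance from the center to a record of $C$. As in [2], a center need not belong to its cell, and two cells may have the same center.

**Definition 2.1.** *Let $k\ge1$, $1\le r\le n$, $0\le\epsilon\le1$ and $z=\lfloor\epsilon n\rfloor$. A family of disjoint cells is a* feasible clustering *if it has at most $k$ cells, each has at least $r$ records, and at most $z$ records lie in no cell. The $(k,r,\epsilon)$-Cellular Clustering problem asks for a feasible clustering that minimizes $\sum_C|C|\,\mathrm{rad}(C)$.*

Our algorithm uses only records as centers. The optimum may use any point of the space.

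### 2.1 Lower Bound

We use the standard reduction from maximum coverage, as in [11]. Feige [9] showed that for every $\delta>0$ it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\delta$ fraction.

Make enough records for each element, the same number for all, that $k\le\delta n$. Add a non-record point for each set, at distance 1 from the records of its elements. All other distances are 2. Let $r=1$ and $\epsilon=0$.

In the first case the optimum is at most $n$. In the second, a cell of radius less than 2 is a singleton or lies within one set. So at least $(1/e-\delta)n-k$ records pay 2, and all but $k$ pay at least 1. The cost is at least $(1+1/e-3\delta)n$, which gives the following.

**Theorem 2.2.** *If the metric space may contain centers that are not records, it is NP-hard to approximate the problem within any constant below $1+1/e$, even for $r=1$ and $\epsilon=0$.*

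### 2.2 Levels, Layers and Covers

Let $d_{\min}$ be the least positive distance between records. We use three parameters, to be chosen in Section 4: a number $\tau\in[d_{\min},4d_{\min})$, a constant $J\ge2$, and an offset $u\in\{1,\dots,J\}$.

Put $t_0=0$ and $t_\ell=4^{\ell-1}\tau$ for $\ell\ge1$. The *level* $\ell(C)$ of a cell is the least $\ell$ with $\mathrm{diam}(C)\le t_\ell$. Group the levels into *bands*
$$\{0\},\quad\{1,\dots,u\},\quad\{u+1,\dots,u+J\},\quad\{u+J+1,\dots,u+2J\},\ \dots,$$
ending with the first band that reaches the diameter of $P$.

We form an ordered sequence of *layers*. Each band contributes one *fine* layer for each of its levels, followed by one *coarse* layer. A fine layer is identified with its level. For a coarse layer $\lambda$, let $t_\lambda$ be the largest $t_\ell$ in its band. The *reach* $s_\lambda$ is $t_\lambda$ for a fine layer and $4t_\lambda$ for a coarse one. The *height* is
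$$h_\lambda=\max\{2t_\lambda,\ s_\lambda+2h_{\lambda^-}\},$$
where $\lambda^-$ is the preceding layer, and $h_{\lambda^-}=0$ if there is none. Heights are nondecreasing, and both layers of band $\{0\}$ have height 0.

**Lemma 2.3.** *Every layer has $h_\lambda\le14t_\lambda$. The fine layers $1,\dots,u$ have $h_\ell=2t_\ell$. The $j$-th fine layer of any later band has $h_\ell\le(2+12\cdot2^{-j})t_\ell$.*

**Proof.** We have $h_1=2t_1$. Suppose a layer with $t>0$ has ratio $h/t=\rho\ge2$. The next layer has ratio $1+\rho/2$ if it is fine and $4+2\rho$ if it is coarse. So the band $\{1,\dots,u\}$ has ratios 2 and 8. In later bands each fine layer halves the excess over 2, which starts at no more than 12. Since $J\ge2$, the ratio is at most 5 before the next coarse layer and at most 14 on it. □

Suppose that the layers carry nonnegative, nondecreasing rational *prices* $\pi_\lambda$. Let $\Gamma\ge1$ be a constant such that the price of a coarse layer is at most $\Gamma$ times that of any layer in its band. The main case is $\pi_\lambda=h_\lambda$, where Lemma 2.3 allows $\Gamma=2\cdot4^J$. Put $f=2r$ if $r\ge2$, and $f=0$ if $r=1$.

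A *ball* is a pair $(v,\lambda)$ with $v\in P$ and $|B(v,t_\lambda)|\ge r$. It *contains* the records of $B(v,h_\lambda)$, and its *setup cost* is $f\pi_\lambda$. A *cover* is a list of at most $k$ balls $(v_i,\lambda_i)$, together with disjoint sets $O_i\subseteq B(v_i,h_{\lambda_i})$ that omit at most $z$ records. Its *value* is $\sum_i(|O_i|+f)\pi_{\lambda_i}$.

If $C$ is a cell of a feasible clustering $\mathcal C$ and $v\in C$, then $(v,\ell(C))$ is a ball containing $C$. We call it a *ball for $C$*. So $\mathcal C$ yields a cover of value
$$W(\mathcal C)=\sum_{C\in\mathcal C}(|C|+f)\,\pi_{\ell(C)}.$$

### 2.3 From Covers to Cells

The sets $O_i$ may have fewer than $r$ records. We refine the regrouping procedure of [2] so that the setup costs pay for the whole repair.

**Lemma 2.4.** *A cover can be turned in polynomial time into a feasible clustering such that:*

*(a) the cellular cost is at most $\sum_i(|O_i|+f)h_{\lambda_i}$;*

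*(b) the cells can be matched to distinct balls, so that a cell matched to ball $i$ has at most $|O_i|+f$ records and radius at most $2h_{\lambda_i}$.*

**Proof.** If $r=1$, take the nonempty sets $O_i$. Otherwise number the balls in order of layer, and in this proof write $t_i,h_i$ for $t_{\lambda_i},h_{\lambda_i}$.

Choose a set $K_i\subseteq B(v_i,t_i)$ of $r$ records for each ball. Scan the balls in order, and call $i$ a *hub* if $K_i$ is disjoint from $K_b$ for every earlier hub $b$. Obtain $O_i'$ from $O_i$ by removing the sets $K_b$ of all hubs.

Each hub $b$ gets the cell $K_b\cup O_b'$. Each other ball with $|O_i'|\ge r$ gets the cell $O_i'$. These cells are centered at the centers of their balls and are paid for by their own terms in (a). Call a remaining ball *thin* if $O'_i\ne\emptyset$. Attach each thin ball $i$ to an earlier hub $b$ with $K_b\cap K_i\neq\emptyset$. Then $d(v_b,v_i)\le t_b+t_i$.

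Fix a hub $b$. Collect the sets $O_i'$ of its thin balls into bundles, closing a bundle once it has at least $r$ records. Each closed bundle uses at least two balls and becomes a cell. There may be an unfinished bundle, with $m<r$ records. If the hub's cell has at least $2r-m$ records, move $r-m$ of them to this bundle. Otherwise merge the hub's cell into the bundle. Every cell made from a bundle has between $r$ and $2r-1$ records.

Consider such a cell that uses at least two thin balls, and let $j<i$ be the last two. We claim that it has a center giving radius at most $h_i+h_j$.

- If $t_i=t_j$, use $v_b$. Every record is within $t_b+t_i+h_i\le2t_j+h_i\le h_j+h_i$.
- Otherwise $t_i\ge4t_j$, and we use $v_i$. The records of $O_i'$ are within $h_i$. Those from the hub are within $t_i+t_b+h_b\le h_i+h_j$. The rest are within $t_i+2t_b+t_j+h_j\le2t_i+h_j\le h_i+h_j$.

The cell therefore costs at most $2r(h_i+h_j)$, which the terms of $i$ and $j$ pay for.

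A cell that uses a single thin ball $i$ has radius at most $h_i+h_b\le2h_i$ around $v_i$. If it was filled up to $r$ records, the term of $i$ pays for it. If it absorbed the hub's cell, the terms of $i$ and $b$ do. No term is used twice, so (a) holds.

For (b), match each cell made from a bundle to its last thin ball, and every other cell to its own ball. This also shows that there are at most $k$ cells. Every record of $\bigcup_iO_i$ is in a cell, so the clustering is feasible. □

## 3. CLUSTERING IN A HIERARCHY

A *node* is a ball together with a nonempty set of records that the ball contains, called its *members*. We identify a node with its set of members when speaking of containment. A *hierarchy* is a family of nodes with two properties: nodes of the same layer are disjoint, and if nodes of different layers meet, the higher contains the lower.

Fix a hierarchy and a set $G$ of *given* balls, which need not respect the hierarchy. It is convenient to treat each record as a divisible unit of mass. A *solution* opens some nodes. Each portion of a record is served by an open node of which the record is a member, or served by a given ball containing it, or deleted. A solution has three measures:

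- its *size*, the number of open nodes;
- its *deletion*, the total mass deleted;
- its *value*, the setup costs of the open nodes plus $\pi_\lambda$ for each unit of mass served at layer $\lambda$.

The *best layer* of a record is the lowest layer at which it can be served, or $\infty$ if there is none. A solution is *normal* if all served mass uses its best layer, no deleted mass has a lower best layer than any served mass, and every open node serves some mass. Enforcing these conditions in turn makes any solution normal, keeps its deletion, and does not increase its size or value.

**Lemma 3.1.** *Among the solutions of size at most $k-|G|$ and deletion at most $z$, if there are any, one of least value that divides no record can be found in polynomial time. It yields a cover whose value is its own plus the setup costs of $G$.*

**Proof.** For fixed open nodes it is optimal to delete $z$ whole records with the highest best layers. View the hierarchy as a tree with the records as leaves and a root that is never opened. For each subtree, tabulate the least value given the number of open nodes in it, the number of deleted records in it, and the layer of the lowest open node above it. The entries for leaves are immediate. At a node, try both opening and closing it, and combine the tables of its children one at a time. □

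### 3.1 Mixing Two Solutions

To interpolate between two solutions, one might follow the first in part of the hierarchy and the second elsewhere. This can require an extra open node at every layer along the boundary. The next lemma avoids any dependence on the number of layers.

**Lemma 3.2.** *Let $S_1,S_2$ be solutions, $\theta\in[0,1]$ and $0<\eta\le1$. Average their measures with weights $\theta$ and $1-\theta$. Suppose that the average value is at most $V$, and that every node has setup cost at most $F=\eta^2V/24$. Then some solution has exactly the average deletion, exceeds the average size by at most $24/\eta$, and exceeds the average value by at most $2\eta V$.*

**Proof.** We may assume that both solutions are normal.

**1. The forest.** Make a red vertex for each open node of $S_1$ and a blue vertex for each open node of $S_2$. One vertex is *above* another if its node contains the other's and has a higher layer. If a node is open in both solutions, put its blue vertex just above its red one. The *parent* of a vertex is the lowest vertex of the other color above it, if any. The *depth* of a vertex is the number of its proper ancestors under this relation.

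Divide the records into portions, each treated in one way by $S_1$ and in one way by $S_2$. Regard a portion as an edge between the red and blue vertices that serve it. If a solution deletes the portion or serves it by a given ball, use a new *dummy* leaf for that endpoint. Call the red and blue vertices *real*.

A node serving a record is the lowest open node of its solution that contains the record. Hence an edge with two real endpoints joins a vertex to its parent. After merging parallel edges, the graph is a forest. It has the following property.

(∗) *If an edge is deleted in one solution and served by a real vertex in the other, that vertex has depth at most 2.*

To see this, suppose that $S_2$ deletes a portion of $p$ which a red vertex serves. Let $\lambda$ be the highest layer at which $S_2$ serves any mass. (If it serves none, there are no blue vertices.) By normality, every blue node has layer at most $\lambda$, and every blue node containing $p$ has layer at least $\lambda$. So at most one blue node contains $p$. The ancestors of the red vertex contain $p$ and alternate in color, so there are at most two. The other case is symmetric.

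**2. Pieces.** We maintain a set of *frozen* vertices, which will be opened, and a partition of the edges into *pieces*. Each piece $Q$ has a weight $\theta_Q\in[0,1]$.

Let $M_1(Q)$ be the vector (size, deletion, value) obtained by treating the edges of $Q$ as $S_1$ does and opening their unfrozen red endpoints. Define $M_2(Q)$ in the same way from $S_2$ and the blue endpoints. The *totals* are
$$\sum_Q\big(\theta_QM_1(Q)+(1-\theta_Q)M_2(Q)\big)+\sum_{v\text{ frozen}}(1,\ 0,\ \text{setup cost of }v).$$
An unfrozen vertex that lies in several pieces is counted in each. Initially nothing is frozen, the pieces are the components, and all weights are $\theta$. The totals then equal the averages. Freezing a vertex adds at most 1 to the total size and at most $F$ to the total value.

A piece is *unsettled* if $0<\theta_Q<1$ and it has an unfrozen real vertex. Once no piece is unsettled, we open the frozen vertices, the red vertices of pieces of weight 1, and the blue vertices of pieces of weight 0. We treat a $\theta_Q$ fraction of each edge of $Q$ as in $S_1$ and the rest as in $S_2$. This is a solution. Its deletion equals the total, and its size and value are at most the totals.

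**3. Settling the deletions.** We perform three rounds. In each, we first reweight the unsettled pieces to minimize the total value while keeping the total size and deletion fixed. This linear program has two equations, so a basic optimum leaves at most two pieces unsettled. In each of them we freeze the unfrozen real vertex of least depth. We then cut the piece into its branches at that vertex, and the branches inherit its weight.

Throughout these rounds, the unfrozen real vertices of an unsettled piece form a subtree, and every edge of the piece touches this subtree. Each round increases the depth of the subtree's root. After three rounds the depth is at least 3, so by (∗) no edge of an unsettled piece is deleted in either solution. At most six vertices have been frozen, and later changes of weight cannot affect the deletion.

**4. Settling the size.** Reweight the unsettled pieces to minimize the total value at fixed total size. At most one piece $Q$ stays unsettled, and if there is none we are done. Let $\mu(Q)$ be the sum of the value coordinates of $M_1(Q)$ and $M_2(Q)$. If $Q$ is a single edge, freeze its real endpoints and stop. If $\mu(Q)\le\eta V$, set $\theta_Q$ to whichever of 0 and 1 gives the smaller size, and stop. Otherwise split $Q$ as follows, and repeat this step.

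Write $\mu=\mu(Q)$. Distribute $\mu$ as loads on the edges of $Q$, putting each setup cost on one incident edge. If some edge has load at least $\mu/3$, separate it from the rest.

If not, extend $Q$ to a tree by auxiliary edges of load zero. Some vertex has all its branches of load at most $2\mu/3$. Otherwise each vertex could point into a heavier branch, some edge would be chosen from both ends, and that edge would have load above $\mu/3$. Divide the branches into two groups of load at most $2\mu/3$ each. To do so, take a branch of load at least $\mu/3$ if there is one, and otherwise collect branches until their load reaches $\mu/3$.

In either case we get two pieces, both of weight $\theta_Q$, that share at most two vertices. Each is a single edge or has $\mu$-value at most $2\mu/3+2F\le3\mu/4$. So the process ends.

An unfrozen shared vertex was counted in $Q$ with coefficient $\theta_Q$ or $1-\theta_Q$. If this coefficient is at most $1/2$, we let the vertex be counted in both new pieces. Otherwise we freeze it. With $m=\min\{\theta_Q,1-\theta_Q\}$, either action adds at most $m$ to the total size and at most $mF$ to the total value.

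**5. Accounting.** As long as the total value is at most $2V$, we have $m\,\mu(Q)\le2V$. A split then adds at most $4V/\mu(Q)$ to the size, and at most $F$ times this amount to the value. The successive values $\mu(Q)$ exceed $\eta V$ and shrink by a factor of at least $4/3$. So these amounts sum to at most $16/\eta$.

At most eight other vertices are frozen. Hence splitting and freezing add at most $24/\eta$ to the size and at most $24F/\eta=\eta V$ to the value. By induction, the total value is indeed at most $2V$ at every split. The final rounding of $\theta_Q$ adds at most another $\eta V$. □

### 3.2 Fractional Solutions

A *fractional solution* gives each node $N$ a number $y_N\ge0$. It divides each record $p$ among deletion, the given balls containing $p$, and *requests* $q_{p,\lambda}\ge0$ for the layers. The requests must satisfy
$$\sum_{\lambda'\le\lambda}q_{p,\lambda'}\ \le\sum_{N\ni p,\ \mathrm{layer}(N)\le\lambda}y_N\qquad\text{for all }p,\lambda.\tag{1}$$
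Its size is $\sum_Ny_N$. In its value, setup costs are weighted by $y_N$, and a request counts as mass served at the requested layer. A convex combination of fractional solutions is again a fractional solution.

**Lemma 3.3.** *Let $0<\eta\le1/4$. Suppose that a fractional solution has value at most $U_0$, and that every node has setup cost at most $\eta^2U_0/12$. Then some solution has the same deletion, size larger by at most $48/\eta$, and value larger by at most $8\eta U_0$.*

**Proof.** Let $Y_N$ be the sum of $y$ over the higher nodes containing $N$. Choose $\xi\in[0,1)$ uniformly, and open $N$ if $[Y_N,Y_N+y_N)$ meets $\xi+\mathbb Z$. This happens with probability at most $y_N$.

For a record $p$, the intervals of the nodes on the right of (1) are consecutive. So one of these nodes opens with probability at least the left side of (1). We can therefore couple $\xi$ with a random choice for $p$, distributed as its division in the fractional solution, so that whenever $p$ requests layer $\lambda$ it has an open node of layer at most $\lambda$. Given the set of open nodes, divide $p$ according to the conditional distribution of its choice, and serve all its requests at its lowest open node.

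This gives a distribution on finitely many solutions. Its mean deletion is that of the fractional solution, and its mean size and value are no larger. Minimize the mean value over distributions on these solutions with the same mean size and deletion. A basic optimum uses at most three solutions.

Apply Lemma 3.2 with $V=2U_0$ to the two most likely solutions. Their probabilities sum to at least $2/3$, so their weighted average value is at most $V$. Apply it again to the result and the third solution, whose weighted average value is at most $U_0+4\eta U_0\le V$. Each application adds at most $24/\eta$ to the size and $4\eta U_0$ to the value. □

## 4. UPPER BOUND

Fix a rational $\eta\in(0,1/4]$ and let $c=\lceil48\Gamma/\eta^2\rceil$. Let $\mathcal C$ be a feasible clustering that minimizes $W$. We seek a cover of value close to $W(\mathcal C)$. If $\mathcal C$ has at most $c$ cells, we can guess balls for all of them and use Lemma 3.1 with the empty hierarchy. So assume that it has more.

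Guess a number $U$ with $W(\mathcal C)\le U\le(1+\eta)W(\mathcal C)$. Also guess a set $G$ of balls for $c$ cells of highest level. There are polynomially many possibilities for both. Call the other cells *ordinary*. Let $\ell^*$ be the least level in $G$, let $k'=k-c$, and let $U'$ be $U$ minus the setup costs of $G$.

We use the following nonnegative variables. The variable $x_{p,\ell}$ indicates that $p$ is in an ordinary cell of level $\ell$, and $\kappa_\ell$ counts these cells. For a ball $g\in G$ containing $p$, the variable $w_{p,g}$ indicates that $p$ is in the cell of $g$. Write $\pi_g$ for the price of the layer of $g$. The vector describing $\mathcal C$ satisfies
$$
\begin{array}{ll}
\sum_\ell x_{p,\ell}+\sum_gw_{p,g}\le1&\text{for all }p,\\[2pt]
\sum_{p,\ell}x_{p,\ell}+\sum_{p,g}w_{p,g}\ge n-z,&\\[2pt]
x_{p,\ell}=0&\text{if }\ell>\ell^*\text{ or }|B(p,t_\ell)|<r,\\[2pt]
\sum_\ell\kappa_\ell\le k',&\\[2pt]
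\sum_\ell\pi_\ell\big(f\kappa_\ell+\sum_px_{p,\ell}\big)+\sum_{p,g}\pi_gw_{p,g}\le U'.&
\end{array}\tag{2}
$$
For a fine layer $\ell$, put $x_p(\ell)=x_{p,\ell}$ and $\kappa(\ell)=\kappa_\ell$. For a coarse layer $\lambda$, let $x_p(\lambda)$ and $\kappa(\lambda)$ be the corresponding sums over the levels of its band.

### 4.1 Building Two Hierarchies

From any point satisfying (2) we build a hierarchy $\mathcal H$ that carries two fractional solutions, one on its fine nodes and one on its coarse nodes. The fine solution will be cheap. The coarse solution will have well-separated centers.

**Algorithm.** Start with the partition of $P$ into singletons. Process the layers $\lambda$ in order.

(Deficit Step) Using only the layers of the same kind as $\lambda$, fine or coarse, define the *deficit* of a record $p$ as
$$\sum_{\lambda'\le\lambda}x_p(\lambda')\ -\sum_{N\ni p,\ \mathrm{layer}(N)<\lambda}y_N.$$
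In each part of the current partition, choose a record of largest deficit as its *witness*. All parts start unmarked.

(Greedy Step) While some unmarked part has a witness of positive deficit, take such a witness $v$ of largest deficit. Create a node $N$ with ball $(v,\lambda)$. Its members are the records of all unmarked parts whose witnesses are within $s_\lambda$ of $v$. Mark these parts, and set $y_N$ to the deficit of $v$.

(Merging Step) Replace the marked parts by the new nodes. Let $Z_\lambda$ be the set of their centers.

**Lemma 4.1.** *The nodes form a hierarchy $\mathcal H$. The records of $Z_\lambda$ are more than $s_\lambda$ apart, and a node $N$ with ball $(v,\lambda)$ has $y_N\le x_v(\lambda)$. Inequality (1) holds with $q_{p,\lambda}=x_p(\lambda)$ when both sides are restricted to fine layers, and also when both are restricted to coarse layers.*

**Proof.** By the greedy order, $y_N$ is at least the deficit of every member of $N$. Records in parts left unmarked have no positive deficit. This proves both forms of (1).

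Applying (1) to the preceding layer of the same kind shows that the deficit of $v$ is at most $x_v(\lambda)$. So $0<y_N\le x_v(\lambda)$. By (2), $|B(v,t_\lambda)|\ge r$, and $(v,\lambda)$ is a ball.

By induction, every current part has diameter at most $2h_{\lambda^-}$. The members of $N$ are therefore within $s_\lambda+2h_{\lambda^-}\le h_\lambda$ of $v$. The nesting of the nodes and the separation of the centers are immediate from the construction. □

The coarse centers define a second hierarchy $\mathcal H'$. Process the bands in order, and let $\lambda$ be the coarse layer of the current band. For every $v\in Z_\lambda$ and every level $\ell$ of the band with $|B(v,t_\ell)|\ge r$, create a node with ball $(v,\ell)$. Its members are the records of $B(v,t_\ell)$, together with all nodes of $\mathcal H'$ from earlier bands that meet $B(v,t_\ell)$.

**Lemma 4.2.** *$\mathcal H'$ is a hierarchy.*

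**Proof.** We show by induction that the members of the node $(v,\ell)$ are within $2t_\ell\le h_\ell$ of $v$. A node of an earlier band has radius at most $2(t_\ell/4)$, and hence diameter at most $t_\ell$. The bound follows.

Centers in the same band are more than $4t_\lambda$ apart. So nodes of one band are disjoint if their centers differ, and they are nested if their centers agree. Finally, suppose that a node $M$ of an earlier band meets the node $(v,\ell)$. If $M$ meets $B(v,t_\ell)$, it was included. Otherwise it meets an included node $M'$ that meets $B(v,t_\ell)$. By induction $M$ and $M'$ are nested, so $M\subseteq M'$. □

### 4.2 Rounding or Cutting

We *accept* a point if it satisfies (2) and, for the sets $Z_\lambda$ built from it,
$$\sum_{v\in Z_\lambda}x_v(\lambda)\le\kappa(\lambda)\quad\text{for every layer }\lambda,\tag{3}$$
$$\sum_{\lambda\text{ coarse}}\ \sum_{v\in Z_\lambda}x_v(\lambda)\le k'-c.\tag{4}$$
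Otherwise we return a violated inequality, treating the sets $Z_\lambda$ as constants.

We use the following standard form of the ellipsoid method [10, Chapter 6]. Suppose that a procedure, given a rational point, either accepts it or returns an inequality of encoding length at most $b$ that the point violates. Then, with time and number of calls polynomial in $b$ and the dimension, one finds either an accepted point or a list of returned inequalities with no common solution.

**Algorithm.** For each guess of $U$ and $G$, run the ellipsoid method with the test above. Keep every hierarchy $\mathcal H$ and $\mathcal H'$ built along the way, and also the empty hierarchy. Apply Lemma 3.1 to each of them, with every set of at most $\min\{k,2c\}$ given balls. Output the cover of least value.

**Lemma 4.3.** *For fixed $J$, $\Gamma$ and $\eta$, the algorithm runs in time polynomial in the encoding length of the instance and the prices. Its cover has value at most $(1+15\eta)W(\mathcal C)$.*

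**Proof.** The number of layers is polynomial and $c$ is a constant, which gives the running time. Consider the run with the correct guesses.

*Case 1: some point is accepted.* By Lemma 4.1, its hierarchy $\mathcal H$ carries a fine and a coarse fractional solution. Both use the given balls according to $w$, and both have deletion at most $z$. By (2) and (3), the fine solution has size at most $k'$ and value at most $U'$. By (2), (3) and (4), the coarse solution has size at most $k'-c$ and value at most $\Gamma U'$.

Combine them with weight $\eta/\Gamma$ on the coarse solution. The result has size at most $k'-48/\eta$ and value at most $(1+\eta)U'$.

No node is created beyond the band of $\ell^*$, because $x_v(\lambda)=0$ there. The choice of $G$ gives $cf\pi_{\ell^*}\le U$. So every node has setup cost at most $\Gamma U/c\le\eta^2U/48$. Lemma 3.3, with $U_0=(1+\eta)U$, now gives a solution of size at most $k'$ and deletion at most $z$. With the setup costs of $G$ added, its value is at most
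$$(1+8\eta)(1+\eta)U\le(1+15\eta)W(\mathcal C).$$

*Case 2: the returned inequalities have no common solution.* The vector describing $\mathcal C$ must violate one of them. It satisfies (2). It also satisfies every inequality (3), because a cell counted by $\kappa(\lambda)$ has diameter at most $t_\lambda\le s_\lambda$ and so contains at most one record of $Z_\lambda$. Hence it violates some inequality (4).

For this vector, the left side of (4) counts the ordinary cells that contain a coarse center of their own band. There are at most $k'$ ordinary cells, so fewer than $c$ of them contain no such center. Add balls for these cells to $G$.

Every other ordinary cell $C$ contains a coarse center $v$ of its band. It therefore lies within the node $(v,\ell(C))$ of the corresponding hierarchy $\mathcal H'$. Opening these nodes gives a cover of value $W(\mathcal C)$.

In both cases Lemma 3.1 finds a cover that is at least as good. □

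### 4.3 Choosing the Scales

Set $\pi_\lambda=h_\lambda$. Let $\mathcal C^*$ be a feasible clustering that minimizes $\sum_C|C|\,\mathrm{diam}(C)$, and call this minimum $D$. A diameter is at most twice a radius, wherever the center lies. So $D$ is at most twice the optimal cellular cost.

Suppose that $\tau=4^\xi d_{\min}$ with $\xi$ uniform in $[0,1)$. For a cell of positive diameter, $t_{\ell(C)}/\mathrm{diam}(C)$ is distributed as $4^\xi$, whose mean is $3/\ln4$. So for some $\tau$,
$$\sum_{C\in\mathcal C^*}|C|\,t_{\ell(C)}\le\frac{3}{\ln4}\,D.$$
Decrease $\tau$ until it equals $d_{\min}$ or some cell has $t_{\ell(C)}=\mathrm{diam}(C)>0$. The levels do not change, and the inequality persists. Now $\tau$ is a distance divided by a power of 4, which leaves at most $n^2$ candidates.

Next, average over the $J$ offsets $u$. For a fixed $\ell\ge1$, the difference $\ell-u$ runs through all residues modulo $J$. By Lemma 2.3, the average of $h_\ell$ is at most $(2+12/J)t_\ell$. Since $|C|+f\le3|C|$, some candidate pair $(\tau,u)$ has
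$$W(\mathcal C^*)\le\Big(1+\frac6J\Big)\frac{18}{\ln4}\,D.$$
If $r=1$, then $f=0$, and 18 can be replaced by 6.

We try every pair, apply Lemmas 4.3 and 2.4(a), and keep the cheapest clustering. Note that $18/\ln4<13$ and $6/\ln4<4.33$. For a large enough constant $J$ and a small enough constant $\eta$, the cellular cost is at most $13D$, or $4.33D$ if $r=1$. Measuring the output by diameters at most doubles its cost. We have proved the main result.

**Theorem 4.4.** *There is a deterministic polynomial-time 26-approximation algorithm for $(k,r,\epsilon)$-Cellular Clustering. For $r=1$ its ratio is 8.66. The same ratios hold for the objective $\sum_C|C|\,\mathrm{diam}(C)$.*

### 4.4 Other Measures of Distortion

Let $\varphi$ be a nonnegative nondecreasing function that maps rationals to rationals and can be evaluated in polynomial time. Take $\tau=d_{\min}$ and $J=u=2$. Give every layer of a band the price $\varphi(t/8)$, where $t$ is the least $t_\ell$ in the band. Then $\Gamma=1$.

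Every cell has $\mathrm{diam}(C)\ge t_{\ell(C)}/4$, so $\mathrm{rad}(C)\ge t_{\ell(C)}/8$. Hence every feasible clustering $\mathcal C^*$ has $W(\mathcal C^*)\le3\sum_{C\in\mathcal C^*}|C|\varphi(\mathrm{rad}(C))$. In the other direction, Lemma 2.3 gives $2h_\lambda\le112t=896\cdot t/8$ for each layer $\lambda$ of the band. So $\varphi(2h_\lambda/896)\le\pi_\lambda$. Lemma 4.3 with $\eta=1/45$ and Lemma 2.4(b) give the following theorem, whose constants we have not optimized.

**Theorem 4.5.** *For every such $\varphi$, one can find in polynomial time a feasible clustering $\mathcal A$ such that, for every feasible clustering $\mathcal C^*$,*
$$\sum_{C\in\mathcal A}|C|\,\varphi\Big(\frac{\mathrm{rad}(C)}{896}\Big)\le4\sum_{C\in\mathcal C^*}|C|\,\varphi(\mathrm{rad}(C)).$$

For a positive integer $p$, the choice $\varphi(t)=t^p$ approximates the $\ell_p$ norm of the radii paid by the records, within a constant that does not depend on $p$.

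The theorem also combines the two objectives of [2]. Suppose that some feasible clustering has all radii at most $R$. Take $\varphi(t)=t$ for $t\le R$ and $\varphi(t)=t+4nR$ otherwise. The output then has all radii at most $896R$, and its cellular cost is within a constant factor of the best feasible clustering with radii at most $R$.

## 5. CONCLUSIONS

The cellular cost can be approximated within a constant factor when the number of cells, the minimum cell size and the number of withheld records are all prescribed. The proof rests on the fact that two solutions on a hierarchy can be mixed with only a constant number of extra cells, however deep the hierarchy is. Two questions remain. The first is the true approximation threshold, which lies between $1+1/e$ and 26. The second is whether a constant ratio can be achieved in practical running time, without enumeration and the ellipsoid method.
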